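\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
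\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{Bulk Universality for Locally Dependent Random Matrices:\\ the Optimal Exponent of the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\times n$ real symmetric random matrices with bounded centered entries, whose covariance matrix has spectrum bounded away from zero and infinity. We prove that if the entries have a dependency graph of maximum degree at most $n^{1/2-\eps}$, then the local eigenvalue statistics at every bulk energy are those of the Gaussian orthogonal ensemble (GOE), and the bulk eigenvectors are delocalized. The graph is otherwise arbitrary, and no decay of higher order correlations is assumed. The exponent $1/2$ is optimal: with degree of order $\sqrt n$ and the covariance of the GOE, about half of the eigenvalues can be zero. The weaker condition that each single entry is independent of its non-neighbors does not give universality, even for degree one.
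\end{abstract}

\section{Introduction}

Local dependence is a standard substitute for independence in normal approximation \citep{CS}. \citet{Paulin} compared three versions of it, asked which of them control nonlinear functions of the variables, and took the norm and the eigenvalues of a random matrix as test cases. The version that matters here is the following.

\begin{definition}[GD]
A graph on $\A$ is a \emph{dependency graph} for $(X_a)_{a\in\A}$ if $(X_a)_{a\in U}$ and $(X_a)_{a\in U'}$ are independent whenever $U,U'$ are disjoint and no edge joins them. Condition (GD,\,$m$) holds if there is such a graph with all degrees less than $m$.
\end{definition}

For independent entries, much more than concentration is known. On the scale of the eigenvalue spacing, the bulk of the spectrum looks like that of the Gaussian ensemble of the same symmetry class. This is Wigner--Dyson--Mehta universality, see \citet{ESY}, \citet{TV} and \citet{BEYY}.

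For dependent entries, the global eigenvalue distribution was studied by \citet{SSB} and \citet{AZ}, among others. \citet{Che} and \citet{AEK} proved bulk universality when correlations have short range with respect to a metric on the indices. The closest result that we know is that of \citet{EKS}. They allow general neighborhoods of size almost $\sqrt n$. However, they require several norms of the \emph{absolute values} of the joint cumulants $\kappa$ of the entries to be $n^{o(1)}$. One of their conditions is
\begin{equation}\label{eq:EKS}
n^{-2}\sum_{a,b,c,d}|\kappa(X_a,X_b,X_c,X_d)|\le n^{o(1)}.
\end{equation}
Thus the dependence has to be weak inside the neighborhoods.

We ask how large the neighborhoods can be when there is no such restriction. The next example shows that there is an obstruction at size $\sqrt n$, even for uncorrelated entries.

\begin{example}\label{ex:rank}
Divide $[n]$ into $q=\lceil n/l\rceil$ blocks of size at most $l$, and let $b(i)$ be the block containing $i$. Take independent uniform signs $\xi_{i,b},\xi'_{i,b}$, and put
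\[Z_{ij}=\xi_{i,b(j)}\,\xi'_{j,b(i)},\qquad X=(Z+Z^T)/\sqrt2 .\]
The $Z_{ij}$ are orthonormal, so $X$ has the covariance of the GOE. Each entry of $X$ uses at most two of the pairs $(\xi_{i,b},\xi'_{i,b})$, and each pair is used by at most $l$ entries on or above the diagonal. Hence these entries satisfy (GD,\,$2l$).

Each of the $q^2$ blocks of $Z$ has rank one, so $X$ has rank at most $2q^2$. For $l=\lceil2\sqrt n\rceil$, at least $n/2-O(\sqrt n)$ eigenvalues are zero. If $l/\sqrt n\to\infty$, all but $o(n)$ of them are.
\end{example}

Our main result, Theorem \ref{thm:main}, says that this example has the right exponent. For bounded entries whose covariance is bounded above and below, (GD,\,$n^{1/2-\eps}$) implies bulk universality. In the example, the left side of \eqref{eq:EKS} is of order at least $l^2$, so that condition holds only for $l=n^{o(1)}$.

\subsection{Main definitions}

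The other two conditions of \citet{Paulin} are as follows.

\begin{definition}[LD1 and HD]
Condition (LD1,\,$m$) holds if there is a graph with degrees less than $m$ such that each single $X_a$ is independent of the family of its non-neighbors. Condition (HD,\,$k$,\,$l$) holds if the $X_a$ are functions of independent inputs, where each $X_a$ uses at most $k$ inputs and each input is used by at most $l$ of the $X_a$.
\end{definition}

Clearly (HD,\,$k$,\,$l$) $\Rightarrow$ (GD,\,$kl$) $\Rightarrow$ (LD1,\,$kl$). From now on $\A=\{(i,j):1\le i\le j\le n\}$, and a dependence condition on a symmetric matrix refers to its entries indexed by $\A$.

\begin{definition}
Let $K,L\ge1$. A \emph{$(K,L)$-ensemble} is a random matrix $H=A+n^{-1/2}X$, where $A$ and $X$ are real symmetric, $A$ is deterministic, and
\[\|A\|\le L,\qquad \E X_a=0,\qquad |X_a|\le K,\qquad L^{-1}I\preceq\Sigma\preceq LI.\]
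Here $\Sigma=(\E X_aX_b)_{a,b\in\A}$. The number $L$ is fixed, and everything else may depend on $n$.
\end{definition}

We write $\tr=n^{-1}\Tr$, $G(z)=G_H(z)=(H-z)^{-1}$ and $G_{vv}=v^TGv$. The letter $W$ denotes a GOE matrix. Its entries have covariance $\Sigma_*/n$, where $\Sigma_*$ is diagonal, with value $2$ at the positions $(i,i)$ and $1$ at the others. An event has \emph{overwhelming probability} if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$.

For $\im z>0$, the matrix Dyson equation
\begin{equation}\label{eq:MDE}
-M(z)^{-1}=z-A+\mathcal S[M(z)],\qquad \mathcal S[T]=n^{-1}\E[XTX],
\end{equation}
has a unique solution with $\im M\succ0$. The function $\tr M$ is the Stieltjes transform of a probability density $\rho$, see \citet{AEK}. If $A=0$ and $\Sigma=I$, then $\rho$ is the semicircle density.

\begin{definition}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$. We say that $H$ has \emph{GOE statistics at $E$ with density $\varrho$} if, for all $p\ge1$ and $O\in C_c(\R^p)$,
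\[\E\sum_{i_1,\dots,i_p\text{ distinct}}O\big(n\varrho(\lambda_{i_1}-E),\dots,n\varrho(\lambda_{i_p}-E)\big)\longrightarrow\int O(x)R_p(x)\,dx .\]
Here $R_p$ is the $p$-point function of the bulk limit of the GOE, scaled so that $R_1=1$.
\end{definition}

\subsection{Tools and method}

We use three known results, in the following special forms.

\begin{thm}[\citealp{AEK}, Proposition 2.2]\label{thm:AEK}
Suppose that $\|A\|\le C$ and $c(\tr T)I\preceq\mathcal S[T]\preceq C(\tr T)I$ for all $T\succeq0$. Then $\rho$ is H\"older continuous, with exponent and constant depending only on $c$ and $C$.
\end{thm}

\begin{thm}[\citealp{BBvH}, Theorem 2.8]\label{thm:BBvH}
If $H=A+n^{-1/2}X$, where $X$ is centered Gaussian with $\Sigma\preceq LI$, then $\|\E G(z)-M(z)\|\le C_Ln^{-1}(\im z)^{-5}$.
\end{thm}

For a deterministic symmetric $B$, $t>0$ and $\im z>0$, there is a unique $\omega$ with
\begin{equation}\label{eq:sub}
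\omega=z+t\tr G_B(\omega),\qquad\im\omega>0.
\end{equation}
The map $z\mapsto\tr G_B(\omega)$ is the Stieltjes transform of a continuous density $\rho_{B,t}$ \citep{Biane}.

\begin{thm}[\citealp{LSY}, Theorem 2.2]\label{thm:LSY}
Fix $\tau,c,C>0$. Let $g\ge n^{-1+\tau}$ and $gn^\tau\le t\le n^{-3\tau}$. Let $B$ be deterministic and real symmetric, with $\|B\|\le n^2$ and
\[c\le\im\tr G_B(x+\ii y)\le C\qquad\text{for }|x-E|\le n^{-\tau},\ g\le y\le10 .\]
Then $B+\sqrt t\,W$ has GOE statistics at $E$ with density $\rho_{B,t}(E)$, uniformly in such $B$.
\end{thm}

We pass from large to small spectral scales by alternately adding and removing a small Gaussian component. This is the zigzag strategy, see \citet{CEH} and, for correlated matrices, \citet{EHR}. We add the component along random characteristics, as in \citet{vSW}. We remove it by a short time comparison, as in \citet{HLY}, using a cumulant expansion \citep{KKP,EKS}.

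The new ingredient is the estimate of the terms of this expansion. Counting connected tuples, as in \citet{Janson}, gives a factor $m^{r-1}$ for the cumulant of order $r$. To reach the exponent $1/2$ we need $m^{r-2}$. This requires cancellation against resolvent entries that depend on the same matrix. We use the fact that fixing all indices of a cumulant but one gives a deterministic matrix whose Hilbert--Schmidt norm does not grow with $m$. There are only polynomially many such matrices, and we show that the eigenvectors do not align with any of them. The required bound is a weak form of eigenstate thermalization, which \citet{CES1,CES2} proved for Wigner matrices. We obtain it together with the local law, one scale at a time.

\section{Results}

\begin{thm}[Bulk universality]\label{thm:main}
Fix $\eps,\rho_0>0$ and $L\ge1$. Let $H$ be a $(K,L)$-ensemble satisfying \textup{(GD,\,$m$)}, with
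\begin{equation}\label{eq:main}
Km\le n^{1/2-\eps}.
\end{equation}
If $E=E_n$ satisfies $\rho(E)\ge\rho_0$, then $H$ has GOE statistics at $E$ with density $\rho(E)$.
\end{thm}

The proof also gives a local law on all mesoscopic scales, and delocalization in every fixed direction.

\begin{thm}\label{thm:local}
Let $H$ and $\rho_0$ be as in Theorem \ref{thm:main}. Fix $\sigma,\theta>0$, and let $v\in\R^n$ be a deterministic unit vector. The following hold with overwhelming probability.
\begin{itemize}
\item $|\im\tr G(z)-\im\tr M(z)|\le\theta$ whenever $\rho(\re z)\ge\rho_0$ and $n^{-1+\sigma}\le\im z\le1$.
\item $|v^Tw|^2\le n^{-1+\sigma}$ for every unit eigenvector $w$ whose eigenvalue $\lambda$ has $\rho(\lambda)\ge\rho_0$.
\end{itemize}
\end{thm}

By Example \ref{ex:rank}, both theorems fail at $E=0$ for $K=\sqrt2$, $L=2$ and $m=2\lceil2\sqrt n\rceil$. So the exponent in \eqref{eq:main} cannot be increased. The type of dependence cannot be relaxed to (LD1) either.

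\begin{proposition}\label{prop:LD1}
For even $n$, there is a $(1,1)$-ensemble with $A=0$ that satisfies \textup{(LD1,\,$2$)} and does not have GOE statistics at $0$.
\end{proposition}

\begin{remark}
We obtain no rate of convergence, and we say nothing about the spectral edges. Degrees of size $n^{1/2-o(1)}$ below that of Example \ref{ex:rank} are not covered.
\end{remark}

\section{Applications}

Throughout this section, $H$ is a $(K,L)$-ensemble with $K$ and $L$ fixed, and $\rho(E)\ge\rho_0>0$.

\subsection{Matrices with (HD,\,$k$,\,$l$) entries}

\begin{corollary}
If $H$ satisfies \textup{(HD,\,$k$,\,$l$)} with $kl\le n^{1/2-\eps}$, then it has GOE statistics at $E$ with density $\rho(E)$.
\end{corollary}

The case $k=1$ is that of independent classes of entries, the setting of \citet{SSB}. The classes may have any shape. The case $k=2$ shows that the matrix $n^{-1/2}X$ of Example \ref{ex:rank} has GOE statistics at every $E\in(-2,2)$ when $l\le n^{1/2-\eps}$. For $l\ge n^{1/2+\eps}$ the same matrix has rank $o(n)$.

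\subsection{Finite range dependence with growing range}

Suppose that subsets of $\A$ at $\ell^\infty$ distance more than $R$ carry independent families of entries. Then (GD,\,$(2R+1)^2$) holds, which gives the following.

\begin{corollary}
If $R\le n^{1/4-\eps}$, then $H$ has GOE statistics at $E$ with density $\rho(E)$.
\end{corollary}

The entries need not be stationary, and they need not be local functions of independent variables.

\subsection{Invertibility}

The case $p=1$ of Theorem \ref{thm:main} and Markov's inequality give the next bound.

\begin{corollary}
If $H$ satisfies \textup{(GD,\,$n^{1/2-\eps}$)}, then for every $x>0$,
\[\limsup_{n\to\infty}\PP\Big(\min_i|\lambda_i-E|\le\frac{x}{n\rho(E)}\Big)\le2x .\]
\end{corollary}

In particular, $H-E$ is invertible with probability tending to one. This holds even if the entries are discrete and each one is determined by the others.

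\section{Proofs}

Constants $c,C$ do not depend on $n$, and $n$ is always large. We write $a\sim b$ if $a=b$ or if $a,b$ are adjacent in the dependency graph. Put $P_{(i,j)}=e_ie_j^T+e_je_i^T$ for $i<j$, and $P_{(i,i)}=e_ie_i^T$. The derivative in direction $P_a$ is $\partial_a$. We fix
\[\Lambda=n^{\eps/100},\qquad \tau=1/J\le10^{-4}\eps,\]
where $J$ is an integer. The set $\V$ consists of $e_1,\dots,e_n$ and one further deterministic unit vector.

For $z=E+\ii\eta$ and a real symmetric $T$, define
\[\Phi=I+|G_H(z)|,\qquad \widehat T=\Phi^{1/2}T\Phi^{1/2},\qquad
\EE_H(z,T)=\min_{\beta\in\R}\|\Phi^{1/2}(T-\beta I)\Phi^{1/2}\|_{\HS}.\]
We often use that $\Tr(\Psi T\Psi'T)$ is increasing in each of the matrices $\Psi,\Psi'\succeq0$. For $\eta\le1$, let $k_*$ be the integer with $1\le2^{k_*}\eta<2$.

\subsection{Cumulants}

Let $\kappa(a_1,\dots,a_r)$ be the joint cumulant of $X_{a_1},\dots,X_{a_r}$.

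\begin{lemma}\label{lem:cum}
For each $r\ge3$ there is a deterministic set $\T_r$ of at most $C_rn^{2r}$ unit vectors of $\R^\A$ with the following property. Let $N>0$, and for $w\in\mathbb C^\A$ put $\|w\|_*=\max_{g\in\T_r}|\sum_ag(a)w(a)|$. Say that $w$ has \emph{type I} if $\|w\|_*\le1$, and \emph{type II} if
\[\|w\|_\infty\le1,\qquad\|w\|_2\le N,\qquad\|w\|_*\|w\|_2\le N.\]
If each of $w_1,\dots,w_r$ has one of these types, and at least two have type II, then
\[\Big|\sum_{a_1,\dots,a_r}\kappa(a_1,\dots,a_r)\prod_jw_j(a_j)\Big|\le C_r(Km)^{r-2}N^2 .\]
\end{lemma}

\begin{proof}
We put the coordinate vectors in $\T_r$, so that $\|w\|_\infty\le1$ for both types. Write $S_g=\sum_ag(a)X_a$, so that $\E|S_g|^2\le L\|g\|_2^2$. Expressing a cumulant through moments, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:two}
|\kappa(S_g,S_{g'},X_{a_3},\dots,X_{a_r})|\le C_rK^{r-2}\|g\|_2\|g'\|_2 .
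\end{equation}

The cumulant $\kappa(a_1,\dots,a_r)$ vanishes unless the graph $\{ij:a_i\sim a_j\}$ on $[r]$ is connected. By M\"obius inversion, the indicator of this event equals $\sum_\FF c_\FF\prod_{ij\in\FF}\II[a_i\sim a_j]$, where $\FF$ runs over the connected graphs on $[r]$ and $|c_\FF|\le C_r$. So it is enough to bound
\[\kappa_\FF=\sum_{a_1,\dots,a_r}\kappa(a_1,\dots,a_r)\prod_{ij\in\FF}\II[a_i\sim a_j]\prod_jw_j(a_j).\]

Call a vertex $p$ \emph{removable} if $\FF-p$ is connected. For such $p$, fix the $a_j$ with $j\ne p$, and consider the vector
\[a_p\mapsto\kappa(a_1,\dots,a_r)\prod_{j:\,pj\in\FF}\II[a_p\sim a_j].\]
Its Euclidean norm is at most $C_rK^{r-2}$, by \eqref{eq:two} with $g'$ a coordinate vector. We put all nonzero vectors of this form in $\T_r$, after normalization. Once one index is fixed, the edges of $\FF-p$ leave at most $m^{r-2}$ choices for its other indices. Summing first over $a_p$, and then applying Cauchy--Schwarz, gives
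\begin{equation}\label{eq:rem}
|\kappa_\FF|\le C_r(Km)^{r-2}\|w_p\|_*\|w_i\|_2\|w_j\|_2\qquad(p,i,j\text{ distinct}).
\end{equation}

If some removable vertex does not have type II, take it as $p$, and take $i,j$ of type II. Then \eqref{eq:rem} gives the claim. So assume that all removable vertices have type II.

If there are three removable vertices, label them $p,i,j$ so that $\|w_i\|_2\le\|w_p\|_2$. Then $\|w_p\|_*\|w_i\|_2\le N$, and \eqref{eq:rem} again gives the claim.

Otherwise, every spanning tree of $\FF$ has only two leaves, since leaves are removable. Hence $\FF$ has maximum degree two. It is not a cycle, so it is a path, say $1,2,\dots,r$, and $w_1,w_r$ have type II. Let $\tilde w(a)^2=\sum_{b\sim a}|w(b)|^2$, so that $\|\tilde w\|_2^2\le m\|w\|_2^2$. Summing over $a_1,a_r$ by \eqref{eq:two}, we get
\[|\kappa_\FF|\le C_rK^{r-2}\sum_{a_2\sim\dots\sim a_{r-1}}\tilde w_1(a_2)\tilde w_r(a_{r-1})\le C_rK^{r-2}m^{r-3}\cdot mN^2 .\qedhere\]
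\end{proof}

The next lemma is a cumulant expansion with a remainder suited to (GD).

\begin{lemma}\label{lem:exp}
Let $R\ge2$, let $f:\R^\A\to\R$ be smooth, and put
\[f^*(x)=\sup\{|\partial^\alpha f(y)|:|\alpha|=R,\ \|y-x\|_1\le RKm\}.\]
Then
\[\Big|\E X_af(X)-\sum_{r=2}^R\frac1{(r-1)!}\sum_{a_2,\dots,a_r}\kappa(a,a_2,\dots,a_r)\,\E\partial_{a_2}\cdots\partial_{a_r}f(X)\Big|\le C_RK(Km)^R\,\E f^*(X).\]
\end{lemma}

\begin{proof}
Let $|\beta|=q<R$, and let $\xi$ be a monomial in $X$ of degree $j\le q+1$. We claim that $\E[\xi\,\partial^\beta f(X)]$ is a linear combination of the numbers $\E\partial^\alpha f(X)$, $|\alpha|<R$, with coefficients independent of $f$, up to an error $C_RK^j(Km)^{R-q}\E f^*(X)$.

We use downward induction on $q$. Let $Z$ agree with $X$ at the indices occurring in $\xi$ and at their neighbors, and vanish elsewhere. There are at most $Rm$ such indices. By (GD),
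\[\E[(\xi-\E\xi)\,\partial^\beta f(X-Z)]=0.\]
Expand $\partial^\beta f(X-Z)$ around $X$ up to order $R-q-1$. The Taylor remainder is within the allowed error. The term of order zero is $\E[\xi\,\partial^\beta f(X)]-\E\xi\,\E\partial^\beta f(X)$. The term of order $i\ge1$ consists of at most $(Rm)^i$ expressions
\[\pm\frac1{i!}\Big(\E[\xi\xi'\partial^{\beta'}f(X)]-\E\xi\,\E[\xi'\partial^{\beta'}f(X)]\Big),\qquad\deg\xi'=i,\quad|\beta'|=q+i.\]
The induction hypothesis applies to these, and the claim follows.

Take $\xi=X_a$ and $q=0$. The resulting expansion is exact for polynomials of degree less than $R$. So is the expansion in the statement, by the moment--cumulant formula. The functionals $f\mapsto\E\partial^\alpha f(X)$, $|\alpha|<R$, are linearly independent on these polynomials, because their matrix on monomials is triangular. Hence the two expansions have the same coefficients.
\end{proof}

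\subsection{Cumulants tested against resolvents}

Let $z=E+\ii\eta$ with $(n\Lambda)^{-1}\le\eta\le10$. Let $\T$ be a deterministic set of polynomially many real symmetric matrices, each of Hilbert--Schmidt norm at most $2$. We call a matrix $H$ \emph{good at $z$} if:
\begin{enumerate}
\item[(G1)] $\Phi_{vv}\le\Lambda$ for all $v\in\V$;
\item[(G2)] $\EE_H(z,T)\le\Lambda$ for all $T\in\T$;
\item[(G3)] for $\Lambda\eta\le y<1$, at least $ny/\Lambda$ eigenvalues lie in $[E-y,E+y]$.
\end{enumerate}
A \emph{loop} is an array of the form
\[(a_1,\dots,a_k)\mapsto\Tr(\widehat P_{a_1}Y_1\widehat P_{a_2}Y_2\cdots\widehat P_{a_k}Y_k),\qquad k\ge1.\]
Here the $Y_i$ are complex matrices with $\|Y_i\|\le1$, and we require that either one of them has trace norm at most $1$, or two of them have Hilbert--Schmidt norm at most $1$.

\begin{lemma}\label{lem:loop}
Let $r\ge3$, and let $\T$ contain $\sum_ag(a)P_a$ for every $g\in\T_r$. Suppose that $H$ is good at $z$. If $\mathcal P(a_1,\dots,a_r)$ is a product of loops in which each index occurs exactly once, then
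\[\Big|\sum_{a_1,\dots,a_r}\kappa(a_1,\dots,a_r)\mathcal P(a_1,\dots,a_r)\Big|\le C_r\Lambda^{6r}(Km)^{r-2}\,\frac n\eta .\]
\end{lemma}

\begin{proof}
The matrix $H$ is fixed in this proof. Put $N=\sqrt{n/\eta}$, so that $N\le n\Lambda^{1/2}$. We have $\|\Phi\|\le C/\eta$ and $\Tr\Phi\le n\Lambda$, hence $\|\Phi\|_\HS^2\le C\Lambda N^2$. Let $\beta_T$ be the minimizer in $\EE_H(z,T)$.

\emph{Step 1: product form.} If a loop has a matrix of trace norm at most $1$, expand one such matrix by its singular value decomposition. By convexity, we may assume that it equals $\xi_i\xi_i'^T$ with unit vectors $\xi_i,\xi_i'$. Write every other $Y_i$ as $\E[\xi_i\xi_i'^T]$, where the $\xi_i'$ are independent standard real Gaussian vectors and $\xi_i=Y_i\xi_i'$. Then
\[\mathcal P=\E\prod_{j=1}^r\Tr(P_{a_j}Q_j).\]
Each $Q_j$ has the form $\Phi^{1/2}\xi\xi'^T\Phi^{1/2}$, where $\xi,\xi'$ come from the matrices $Y$ on the two sides of $\widehat P_{a_j}$. These two vectors are independent.

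Call the position $j$ \emph{marked} if $\E\|\xi\|^2\le1$ or $\E\|\xi'\|^2\le1$. A loop of length one has a marked position, and a longer loop has at least two. So at least two positions are marked.

Gaussian moment bounds give $\|\xi'^TS\xi\|_{L^q}\le Cq\|S\|_\HS$ for all matrices $S$ and all $q\ge2$. At a marked position they also show that $\|Q_j\|_\HS$ has $L^q$ norm at most $Cq(\|\Phi\|\Tr\Phi)^{1/2}$. Thus each of the variables
\[|\Tr Q_j(T-\beta_TI)|\quad(T\in\T),\qquad|\Tr Q_j|/N,\qquad\|Q_j\|_\HS/N\quad(j\text{ marked})\]
has $L^q$ norm at most $Cq\Lambda$. Let $\Xi$ be the maximum of $1$ and all these variables. Taking $q$ of order $\log n$ gives $\E\Xi^r\le C_r(\Lambda\log n)^r$.

\emph{Step 2: separating the trace.} Let $y_i=\min(2^i\Lambda\eta,1)$ for $0\le i\le i_*$, where $i_*$ is the first index with $y_i=1$. Note that $ny_i\ge1$. For $i<i_*$, let $\Pi_i$ be the spectral projection of $H$ on $[E-y_i,E+y_i]$, and let $\Pi_{i_*}=I$. Put $\pi_i=\Pi_i/\Tr\Pi_i$. Since $\Pi_i\preceq2y_i\Phi$, conditions (G1)--(G3) give
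\begin{equation}\label{eq:pi}
\|\pi_i\|_\HS\le\Big(\frac\Lambda{ny_i}\Big)^{1/2},\qquad
\max_{k,l}|(\pi_i)_{kl}|\le\frac{2\Lambda^2}n,\qquad
|\Tr\pi_i(T-\beta_TI)|\le2\Lambda^{3/2}\Big(\frac{y_i}n\Big)^{1/2}.
\end{equation}
Let $Q=Q_j/\Xi$ and $b=\Tr Q$, so that $|b|\le N$. Decompose
\[Q=(Q-b\pi_0)+\sum_{i<i_*}b(\pi_i-\pi_{i+1})+bI/n .\]
To each piece $Q'$ we attach the vector $w(a)=\Tr(P_aQ')$. All pieces except the last are traceless, so for them $T$ may be replaced by $T-\beta_TI$ when computing $\|w\|_*$.

By \eqref{eq:pi} and $y_0\le\Lambda\eta$, the first piece has $\|w\|_*\le C\Lambda^2$. At a marked position it also has $\|w\|_2\le C\Lambda^{1/2}N$. The piece with index $i$ satisfies
\[\|w\|_\infty\le C\Lambda^2\frac Nn,\qquad\|w\|_2\le C\Lambda^{1/2}\frac N{\sqrt{ny_i}},\qquad\|w\|_*\le C\Lambda^{3/2}N\sqrt{\frac{y_i}n}.\]
The last piece satisfies the same bounds with $i=i_*$, because $\|w\|_*\le\|w\|_2$. For all these pieces, $\|w\|_*\|w\|_2\le C\Lambda^2N^2/n\le C\Lambda^{5/2}N$.

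So after division by $C\Lambda^3$, every piece has type I or II, and every piece at a marked position has type II. There are $O(\log n)$ pieces at each position. Lemma \ref{lem:cum} now bounds the sum by $C_r(\Lambda^3\log n)^r(Km)^{r-2}N^2\,\E\Xi^r$, which proves the lemma.
\end{proof}

\subsection{Removing a Gaussian component}

Call $(u,s)$ \emph{admissible} if $u,s\ge0$ and $u+2Ls\le1$. Then $(1-u)\Sigma-s\Sigma_*\succeq0$. Let $\Gamma_{u,s}$ be a centered symmetric Gaussian matrix with this covariance, independent of $X$, and put
\[H_{u,s}=A+n^{-1/2}(\sqrt u\,X+\Gamma_{u,s}).\]
Thus $H_{1,0}=H$, and $H_{0,s}$ is Gaussian. When $(u,s+t)$ is admissible,
\begin{equation}\label{eq:split}
H_{u,s}\overset{d}{=}H_{u,s+t}+\sqrt t\,W,
\end{equation}
with $W$ independent of $H_{u,s+t}$.

We use two kinds of observables at $z=E+\ii\eta$. The first is
\begin{equation}\label{eq:F1}
F(H)=\im\int G_H(z+x)_{vv}\,d\nu(v,x),
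\end{equation}
where $\nu$ is a signed measure on $\V\times[-\Lambda\eta,\Lambda\eta]$ of total variation at most $1$. The second, for $\eta\le1$ and $T\in\T$, is
\begin{equation}\label{eq:F2}
F(H)=\min_{\beta\in\R}\Tr\big[(\Psi(T-\beta I))^2\big],\qquad\Psi=I+\sum_{k=0}^{k_*}\im G_H(E+\ii2^k\eta).
\end{equation}
Here $c\Phi\preceq\Psi\preceq C\Phi$, so this $F$ is within constant factors of $\EE_H(z,T)^2$.

\begin{lemma}\label{lem:comp}
Let $(u_1,s)$ be admissible, and let $0\le u_0\le u_1\le u_0+\Lambda\eta$. Suppose that, for every choice of $\T$, the matrix $H_{u,s}$ is good at $z$ with overwhelming probability, uniformly in $u\in[u_0,u_1]$. Let $F$ be of either kind, and write $F_u=F(H_{u,s})$.
\begin{enumerate}
\item[(a)] If $\chi$ is a smooth function whose derivatives of each order are bounded independently of $n$, then for every $D$,
\[\sup_u|\E\chi(F_u)-\E\chi(F_{u_0})|\le n^{-\eps/4}\sup_u\PP(F_u\in\supp\chi')+n^{-D}.\]
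\item[(b)] If $y_0$ is deterministic and $F_{u_0}\le y_0$ with overwhelming probability, then for every fixed $\theta>0$ we have $F_{u_1}\le y_0+\theta$ with overwhelming probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=\chi\circ F$. We differentiate $\E f(H_{u,s})$ in $u$, and apply Lemma \ref{lem:exp} conditionally on $\Gamma_{u,s}$. The term $r=2$ cancels the contribution $-\frac1{2n}\sum_{a,b}\Sigma_{ab}\E\partial_a\partial_bf$ of the Gaussian part. By \eqref{eq:main},
\begin{equation}\label{eq:du}
\frac d{du}\E f(H_{u,s})=\sum_{r=3}^R\frac{u^{r/2-1}n^{-r/2}}{2(r-1)!}\,\E\sum_{a_1,\dots,a_r}\kappa(a_1,\dots,a_r)\,\partial_{a_1}\cdots\partial_{a_r}f(H_{u,s})+O_R(n^{2-\eps R}\E f^\sharp).
\end{equation}
Here $f^\sharp$ is the supremum of the absolute values of the derivatives of order $R+1$ at the points $H_{u,s}+\sum_ax_aP_a$ with $\|x\|_1\le Rn^{-\eps}$. We enlarge $\T$ so that Lemma \ref{lem:loop} applies for all $3\le r\le R$.

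\emph{Structure of the derivatives.} Fix a good $H$. We claim that the array $\partial_{a_1}\cdots\partial_{a_r}f(H)$ is an integral of products of loops against a complex measure of total variation at most $C_r\Lambda^{6r}$. We use the identity $\partial_aG=-GP_aG$.

In \eqref{eq:F1}, each resolvent equals $\Phi^{1/2}U\Phi^{1/2}$ with $\|U\|\le2\Lambda$. A derivative of order $k$ of $G_{vv}$ is a signed sum, over the orderings of the indices, of terms
\[\Tr\big(\widehat P_{a_1}U\cdots U\widehat P_{a_k}\cdot U\Phi^{1/2}vv^T\Phi^{1/2}U\big).\]
By (G1), each term is a loop times a factor of at most $C_k\Lambda^{k+2}$. The chain rule gives the claim.

In \eqref{eq:F2}, put $T_1=T-\beta_TI$ and $T_0=I/\|\Phi\|_\HS$. These matrices are computed at $H$ and then held fixed. At every matrix we have
\[F=F_{11}-F_{10}^2/F_{00},\qquad F_{ij}=\Tr(\Psi T_i\Psi T_j).\]
At $H$ we have $\|\widehat T_1\|_\HS\le\Lambda$ and $\|\widehat T_0\|_\HS=1$, so $c\le F_{00}\le C$ and $|F_{10}|\le C\Lambda$. The identity and the resolvents in $\Psi$ have the form $\Phi^{1/2}U\Phi^{1/2}$ with $\|U\|\le1$. So a derivative of $F_{ij}$ of order $k\ge1$ consists of $O_k(\log^2n)$ traces, each containing $\widehat T_i$ and $\widehat T_j$ once. If these two lie between the same consecutive factors $\widehat P$, they give a matrix of trace norm at most $\Lambda^2$. Otherwise they give two matrices of Hilbert--Schmidt norm at most $\Lambda$. In both cases the trace is $\Lambda^2$ times a loop, and the chain rule again gives the claim.

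\emph{Main terms.} On the good event, Lemma \ref{lem:loop} bounds the integrand of the $r$th term of \eqref{eq:du} by
\[C_r\Lambda^{12r}n^{-r/2}(Km)^{r-2}\frac n\eta\le C_r\frac{\Lambda^{12r}n^{-\eps(r-2)}}\eta\le C_r\frac{n^{-\eps/2}}\eta .\]
This integrand vanishes unless $F_u\in\supp\chi'$.

\emph{Remainder.} By (G1), $\widehat P_a$ has trace norm at most $2\Lambda$. So a loop of length $k$ is bounded by $(2\Lambda)^k$. Also, $B=\sum_ax_aP_a$ satisfies $\|\widehat B\|\le2R\Lambda n^{-\eps}$. Passing from $H$ to $H+B$, with $\Phi$ unchanged, replaces each $U$ that comes from a resolvent by $U(I+\widehat BU)^{-1}$. This changes $U$ by $O_R(\Lambda^3n^{-\eps})$ in norm. Hence the structure of the derivatives, and the bounds on $F_{00}$ and $F_{10}$, persist at $H+B$. It follows that $f^\sharp\le C_R\Lambda^{7(R+1)}$ on the good event, and the remainder there is at most $n^{-D-1}$ for $R$ large.

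Off the good event, all derivatives involved are bounded by a fixed power of $n$, since $\eta\ge n^{-2}$ and $\Psi\succeq I$. This part is negligible. Integrating \eqref{eq:du} over an interval of length at most $\min(\Lambda\eta,1)$ proves (a).

For (b), let $p(y)=\sup_u\PP(F_u\ge y)$, $k=\lceil4D/\eps\rceil$ and $y\ge y_0$. Apply (a) with $\chi$ increasing from $0$ at $y$ to $1$ at $y+\theta/k$. This gives $p(y+\theta/k)\le n^{-\eps/4}p(y)+2n^{-D}$. After $k$ iterations, $p(y_0+\theta)\le(2k+1)n^{-D}$.
\end{proof}

\subsection{Adding a Gaussian component}

The next lemma lowers the spectral scale by a power of $n$, at only a logarithmic cost in $\EE$.

\begin{lemma}\label{lem:gauss}
Let $B,T$ be deterministic and real symmetric. Let $z=E+\ii\eta$, with
\[n^{-1+10\tau}\le\eta\le t\le\min(n^{2\tau}\eta,n^{-\tau}),\]
and let $\omega$ solve \eqref{eq:sub}. Suppose that $\im\tr G_B(\omega)\ge c$, and that
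\[\max_{v\in\V}\im G_B(\omega+\ii y)_{vv}\le C,\qquad t\,|\tr G_B(\omega+\ii y)^2|\le\tfrac1{10}\qquad(0\le y\le2).\]
Then $H=B+\sqrt t\,W$ satisfies, with overwhelming probability,
\[\max_{v\in\V}|G_H(z)_{vv}-G_B(\omega)_{vv}|=O(n^{-\tau}),\qquad\EE_H(z,T)\le(\log n)^2\,\EE_B(\omega,T).\]
\end{lemma}

\begin{proof}
We repeatedly use that $t/(n\eta^2)\le n^{-8\tau}$.

\emph{Step 1: one resolvent.} Let $(W_h)$ be a symmetric matrix Brownian motion with $W_1\overset d=W$. For $0\le k\le k_*$, let $\omega_k=\omega+\ii(2^k-1)\eta$. Define $z_k(h)$ and $G_k=(B+W_h-z_k)^{-1}$ by $z_k(0)=\omega_k$ and $dz_k=-\tr G_k\,dh$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dG_k=-G_k\,dW_h\,G_k+n^{-1}G_k^3\,dh .
\end{equation}

Stop at time $t$, or earlier if some $(G_k)_{vv}$ with $v\in\V$ has moved by $n^{-3\tau}$. Until then, $z_k$ is within $tn^{-3\tau}\le n^{-\tau}\eta$ of $\omega_k-h\tr G_B(\omega_k)$. With the assumption on $\tr G_B^2$, this gives
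\begin{equation}\label{eq:geom}
\im z_0\ge\eta/2,\qquad|z_k-z_l-\ii(2^k-2^l)\eta|\le\tfrac15|2^k-2^l|\eta .
\end{equation}
In particular $\|G_kv\|^2=\im(G_k)_{vv}/\im z_k\le C/\eta$. So the total drift and the quadratic variation of $(G_k)_{vv}$ are both at most $Ct/(n\eta^2)\le Cn^{-8\tau}$. By the exponential martingale inequality, with overwhelming probability we do not stop before $t$. Then $|z_0(t)-z|\le n^{-\tau}\eta$, and the resolvent identity gives the first assertion.

\emph{Step 2: centering $T$.} In the rest of the proof, $\Phi=I+|G_0|$ and $\widehat T$ depend on time. We may assume that $\EE_B(\omega,T)=1$, and that $\|\widehat T\|_\HS=1$ at time $0$. At that time $ct\le\im\omega\le Ct$, so $\|\Phi\|_\HS\le C\sqrt{n/t}$. Since $\im G_0=(\im\omega)|G_0|^2$, we get $|\Tr(T\im G_0)|\le C\sqrt{nt}$. On the other hand, $\Tr\im G_0\ge cn$.

Put $\ell_k(h)=\Tr(TG_k)$. By the last two bounds, subtracting a scalar of size $O(\sqrt{t/n})$ from $T$ makes $\ell_0(0)$ real, and keeps $\|\widehat T\|_\HS\le C$ at time $0$. We do this. The resolvent identity then gives
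\begin{equation}\label{eq:ell}
|\ell_k(0)-\ell_0(0)|\le C\,2^k\eta\sqrt{n/t}.
\end{equation}

\emph{Step 3: two resolvents.} Define
\[\Psi=I+\sum_{k\text{ even}}\im G_k,\qquad\Psi'=I+\sum_{k\text{ odd}}\im G_k,\qquad Y=\Tr(\Psi T\Psi'T).\]
By \eqref{eq:geom}, $\im z_k$ is comparable to $\im z_0+2^k\eta$, and $|z_k-z_0|\le C\im z_k$. Comparing the corresponding functions of an eigenvalue, we find
\[|G_k|\preceq C\Phi,\qquad c\Phi\preceq\Psi,\Psi'\preceq C(\log n)\Phi,\qquad\|\Phi\|\le C/\eta .\]
Thus $Y(0)\le C\log^2n$, and $\|\widehat T\|_\HS^2\le CY$. We now also stop if $Y$ reaches $\log^3n$.

Up to this time, $\ell_k$ has quadratic variation at most $Ct(n\eta^2)^{-1}\log^3n$. Since $\|G_k\|_\HS^2\le Cn/\eta$, its total drift is at most
\[Ctn^{-1/2}\eta^{-3/2}\log^{3/2}n\le Cn^{-3\tau}\log^{3/2}n.\]
So with overwhelming probability $|\ell_k(h)-\ell_k(0)|\le1\le\eta\sqrt{n/t}$ throughout. By \eqref{eq:ell}, both $\ell_k(h)$ and its complex conjugate then stay within $C2^k\eta\sqrt{n/t}$ of the real number $\ell_0(0)$.

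Let $G\in\{G_k,G_k^*\}$ and $G'\in\{G_l,G_l^*\}$, with $k\ne l$. By \eqref{eq:geom}, their spectral parameters differ by at least $c\,2^{\max(k,l)}\eta$. The resolvent identity therefore gives
\begin{equation}\label{eq:cross}
|\Tr(GTG')|\le C\sqrt{n/t}.
\end{equation}

Now apply It\^o's formula to $Y$. We have
\[\|G_kT\Psi'TG_k\|_\HS\le\frac{C\log^4n}\eta,\qquad|\Tr(G_k^3T\Psi'T)|\le\frac{C\log^4n}{\eta^2},\]
and the same bounds with $\Psi$ in place of $\Psi'$. So the quadratic variation of $Y$, and the contribution of the drift in \eqref{eq:ito}, are at most $n^{-8\tau}\log^Cn$.

The remaining term is the covariation of $\Psi$ and $\Psi'$. It is a combination, with coefficients $\pm1/4$, of $O(\log^2n)$ terms
\[n^{-1}\Big[(\Tr GTG')^2+\Tr\big((GTG')^2\big)\Big]dh,\]
where $k$ is even and $l$ is odd. By \eqref{eq:cross}, the first part integrates to $O(1)$. The second part integrates to at most $Cn^{-8\tau}\log^3n$.

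Hence, with overwhelming probability, $Y\le C\log^2n$ throughout, and we do not stop before time $t$. At time $t$ the matrix $\Phi$ is within constant factors of $I+|G_H(z)|$. This gives $\EE_H(z,T)\le C\log n$.
\end{proof}

\subsection{Induction on the scale}

Let $\eta_j=n^{-j\tau}$ and $\D(\rho_0,y)=\{z:\rho(\re z)\ge\rho_0,\ y\le\im z\le10\}$.

\begin{proposition}\label{prop:ind}
Let $2\le j\le J-10$ and $\rho_0,\theta>0$. Let $(u,s)$ be admissible with $s\le(J-j)n^{-\tau}$. Let $z\in\D(\rho_0,\eta_j)$, $v\in\V$, and let $T$ be deterministic with $\|T\|_\HS\le2$. Then $H_{u,s}$ satisfies
\begin{equation}\label{eq:ind}
|\im\tr G(z)-\im\tr M(z)|\le\theta,\qquad\im G(z)_{vv}\le C_{j,\rho_0},\qquad\EE(z,T)\le n^{2\tau}(\log n)^{3j}
\end{equation}
with overwhelming probability, uniformly in $u,s,z,v,T$.
\end{proposition}

By a union bound over a grid of mesh $n^{-10}$, these bounds then hold simultaneously for all $z\in\D(\rho_0,\eta_j)$, up to a factor $2$. We use them in this form.

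\begin{proof}
\emph{The Dyson equation.} For $s\le Jn^{-\tau}$, the covariance $\Sigma-s\Sigma_*$ lies between $\Sigma_*/(4L)$ and $L\Sigma_*$. For $Q\succeq0$, the matrix $\mathcal S[Q]$ is increasing in the covariance, and for $\Sigma_*$ it equals $(\tr Q)I+Q^T/n$. So Theorem \ref{thm:AEK} applies uniformly to the solutions $M_s$ of \eqref{eq:MDE} with covariance $\Sigma-s\Sigma_*$. The functions $\im\tr M_s$ are therefore bounded and uniformly equicontinuous on the closed upper half-plane. In particular, $\im\tr M\ge c_{\rho_0}>0$ on $\D(\rho_0,0)$.

By \eqref{eq:split} and Theorem \ref{thm:BBvH},
\[|\tr M_s(z)-\tr M(z)|\le C\sqrt s\,(\im z)^{-2}+Cn^{-1}(\im z)^{-5}.\]
With equicontinuity, this gives $\im\tr M_s-\im\tr M\to0$ uniformly in $z$ and $s$. Taking imaginary parts in \eqref{eq:MDE} also gives $\|M_s\|\le4L/\im\tr M_s$.

\emph{The case $j=2$.} Here $\|\Phi\|\le2n^{2\tau}$ and $\Lambda\im z\ge1$. So the bound on $\EE$ is automatic, and every matrix is good at $z$. For $u=0$, the first two bounds follow from the facts above, Theorem \ref{thm:BBvH} and Gaussian concentration. Indeed, $G_{vv}$ is a $Cn^{-1/2+4\tau}$-Lipschitz function of a standard Gaussian vector. Lemma \ref{lem:comp}(b), applied to $\pm\im\tr G(z)$ and $\im G(z)_{vv}$, extends these bounds to all $u$.

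\emph{Goodness below scale $\eta_j$.} Suppose that the proposition holds for $j$. We claim that
\begin{equation}\label{eq:good}
\begin{gathered}
H_{u,s}\text{ is good at }E+\ii\eta\text{ with overwhelming probability}\\
\text{if }\rho(E)\ge\rho_0\text{ and }\Lambda^{-1/2}\eta_j\le\eta\le\eta_j .
\end{gathered}
\end{equation}
By the second bound in \eqref{eq:ind}, the spectral measure of $v$ gives mass at most $Cy$ to $[E-y,E+y]$ for $y\ge\eta_j$. Hence $\Phi_{vv}\le C\log n$ at height $\eta_j$. Lowering the height to $\eta$ increases $\Phi$ by a factor of at most $\Lambda^{1/2}$. This gives (G1), and also (G2) by a union bound over $\T$.

For (G3), let $C_1$ be a large constant. The eigenvalues outside $[E-y,E+y]$ contribute at most $(2/C_1)\im\tr G(E+\ii y)\le C/C_1$ to $\im\tr G(E+\ii y/C_1)$. The latter is at least $c$. So the interval contains at least $c'ny$ eigenvalues.

\emph{The subordination point.} Put $t=\eta_{j-1}$. Let $B$ be a matrix satisfying \eqref{eq:ind} on $\D(\rho_0/2,\eta_j)$, with $\theta$ small. Let $\rho(\re z)\ge\rho_0$ and $0<\im z\le\eta_j$, and let $\omega$ solve \eqref{eq:sub}. Then
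\[|\tr G_B(\omega)|^2\le\frac{\im\tr G_B(\omega)}{\im\omega}<\frac1t .\]
So $|\omega-z|\le\sqrt t$, and $\rho(\re\omega)\ge3\rho_0/4$. The middle quantity is decreasing in $\im\omega$. At height $\eta_j$ it is at least $c/\eta_j>1/t$, so $\im\omega>\eta_j$. Using \eqref{eq:sub}, \eqref{eq:ind} and equicontinuity, we conclude that
\begin{equation}\label{eq:omega}
\im\omega\ge ct,\qquad|\im\tr G_B(\omega)-\im\tr M(z)|\le\theta+o(1),
\end{equation}
with $c$ independent of $\theta$.

For $0\le y\le2$, the disc of radius $ct/2$ around $\omega+\ii y$ lies in $\D(\rho_0/2,\eta_j)$. On this disc the harmonic function $\im\tr G_B$ oscillates by at most $2\theta+o(1)$. The gradient estimate for harmonic functions gives
\[t\,|\tr G_B(\omega+\ii y)^2|\le C\theta\le1/10.\]

\emph{From $j$ to $j+1\le J-10$.} Let $s\le(J-j-1)n^{-\tau}$. Only the heights $\eta_{j+1}\le\im z\le\eta_j$ need proof. Put $u_0=\max(u-2Lt,0)$. The pair $(u_0,s+t)$ is admissible, and $s+t\le(J-j)n^{-\tau}$. So the induction hypothesis applies to $B=H_{u_0,s+t}$. By the previous step, $B$ satisfies the assumptions of Lemma \ref{lem:gauss} with overwhelming probability.

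Condition on $B$ and use \eqref{eq:split}. With overwhelming probability, $H_{u_0,s}$ satisfies
\[|\im\tr G(z)-\im\tr M(z)|\le3\theta,\qquad\im G(z)_{vv}\le C,\qquad\EE(z,T)\le2n^{2\tau}(\log n)^{3j+2}.\]
Finally, $u-u_0\le2Lt\le\Lambda\im z$. By \eqref{eq:good}, Lemma \ref{lem:comp}(b) applies to $\pm\im\tr G(z)$, to $\im G(z)_{vv}$ and to the observable \eqref{eq:F2}. It transfers the three bounds to $H_{u,s}$, up to constant factors. Since $\theta$ was arbitrary, this completes the induction.
\end{proof}

\subsection{Proofs of the results of Section 2}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose $\tau<\sigma/10$. Apply Proposition \ref{prop:ind} with $(u,s)=(1,0)$ and $j=J-10$, so that $\eta_j=n^{-1+10\tau}$. This gives the first statement. The second follows from
\[|v^Tw|^2\le\eta_j\im G(\lambda+\ii\eta_j)_{vv}\le C\eta_j.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
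Let $x_i=n\rho(E)(\lambda_i-E)$. For a real $\varphi\in C_c^\infty(\R)$, put $S=\sum_i\varphi(x_i)$. It is enough to show that every moment $\E S^p$ has the same limit as for the GOE. Polarization and inclusion--exclusion then give the assertion for products $O=\varphi_1\otimes\dots\otimes\varphi_p$. Uniform approximation gives it for all $O\in C_c(\R^p)$.

Fix $p$, and choose $\tau\le10^{-4}\eps/p$. Let $j=J-10$, $t=\eta_{j-1}=n^{-1+11\tau}$ and $u_0=1-2Lt$. By \eqref{eq:split}, $H_{u_0,0}$ has the law of $B+\sqrt t\,W$, where $B=H_{u_0,t}$.

With overwhelming probability $\|B\|\le n^2$, and by Proposition \ref{prop:ind}, $B$ satisfies the assumptions of Theorem \ref{thm:LSY} with $g=\eta_j$. Letting $z\to E$ in \eqref{eq:omega} shows that $|\rho_{B,t}(E)-\rho(E)|$ is smaller than any fixed positive number, with overwhelming probability. Hence $H_{u_0,0}$ has GOE statistics at $E$ with density $\rho(E)$. It remains to compare $\E S^p$ for $H_{u_0,0}$ and for $H$.

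Let $\delta=\Lambda^{-1/4}$, and let $\tilde\varphi$ be the convolution of $\varphi$ with the Poisson kernel at height $\delta$. Then $|\varphi(x)-\tilde\varphi(x)|\le C\delta/(1+x^2)$, and
\[\tilde S:=\sum_i\tilde\varphi(x_i)=\frac1{\pi\rho(E)}\int\varphi(x)\im\tr G\Big(E+\frac{x+\ii\delta}{n\rho(E)}\Big)dx .\]
For both matrices, with overwhelming probability,
\[\sum_i\frac1{1+x_i^2}\le n\eta_j\im\tr G(E+\ii\eta_j)\le Cn^{10\tau}.\]
Also $|S|,|\tilde S|\le Cn$ always. Therefore $\E|S^p-\tilde S^p|\le C\delta n^{10\tau p}+o(1)\to0$.

The observable $F=n^{-11\tau}\tilde S$ has the form \eqref{eq:F1}, with $\eta=\delta/(n\rho(E))$. We have $\Lambda^{-1/2}\eta_j\le\eta\le\eta_j$ and $2Lt\le\Lambda\eta$. By \eqref{eq:good}, Lemma \ref{lem:comp}(a) applies on $[u_0,1]$. Take $\chi\in C_c^\infty(\R)$ with $\chi(x)=x^p$ on $[-1,1]$. For both matrices $|F|\le1$ with overwhelming probability. So the two values of $\E\tilde S^p$ differ by at most $n^{11\tau p-\eps/4}+o(1)$, which tends to zero.
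\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LD1}]
We use a global hidden sign, as in Example 1.1 of \citet{Paulin}. Let $\xi$ and $U_{ij},V_{ij}$, $1\le i\le j\le n/2$, be independent uniform signs. For $i<j$, put $U_{ji}=U_{ij}$ and $V_{ji}=\xi V_{ij}$. Let
\[X=\begin{pmatrix}U&V\\V^T&-\xi U\end{pmatrix}.\]
Apart from the $V_{ii}$, the entries indexed by $\A$ come in pairs $\{U_{ij},-\xi U_{ij}\}$ and $\{V_{ij},\xi V_{ij}\}$. Each entry is independent of the family of all other entries except its partner, and partners are uncorrelated. So $\Sigma=I$ and (LD1,\,$2$) holds.

When $\xi=1$, the matrix $X$ anticommutes with $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, so its spectrum is symmetric about $0$. Suppose that $n^{-1/2}X$ had GOE statistics at $0$, with any density. Let $N_y$ be the number of rescaled eigenvalues in $[1,y]$. On $\{\xi=1\}$, each of them gives a pair of rescaled eigenvalues on the segment $\{(x,-x):1\le x\le y\}$. This segment is a null set for $R_2$, so $\liminf_n\PP(N_y=0)\ge1/2$.

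On the other hand, the limiting mean of $N_y$ is $y-1$, and its limiting variance is $o(y^2)$ as $y\to\infty$. For large $y$ this contradicts Chebyshev's inequality.
\end{proof}

\end{document}
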